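\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\theoremstyle{definition}
\newtheorem{assumption}[lemma]{Assumption}

\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hQ}{\hat Q}
\newcommand{\dem}{\mathsf{dem}}
\newcommand{\rev}{\mathsf{rev}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\price}{\mathsf{price}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\wid}{\mathsf{width}}
\newcommand{\poly}{\mathrm{poly}}
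\newcommand{\CoP}{\textup{\texttt{CoP}}}

\title{Contextual Pricing with Heterogeneous Buyers:\\ Optimal Regret in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the regret exponent that computationally efficient sellers can attain in contextual pricing with heterogeneous buyers. Each buyer has one of $K_\star$ unknown linear valuation types, contexts are $d$-dimensional and adversarial, and only purchases are observed. \citet{lykouris25} obtained regret $\widetilde O(K_\star\sqrt{dT})$ in exponential time and asked whether this running time can be avoided. We give a $\poly(d,T)$-time algorithm with regret $\widetilde O(\poly(d)\,T^{2/3})$ for every fixed $K_\star$. Assuming that sparse learning parity with noise is hard, we prove that no polynomial-time algorithm has a smaller exponent, even with six types and i.i.d.\ contexts. Finally, we show that rare types are the cause of this gap. For any fixed $K_\star\ge6$, if every type has mass at least $T^{-\beta}$, then the optimal polynomial-time exponent is $\max\{1/2,\min\{2\beta,2/3\}\}$.
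\end{abstract}

\section{Introduction}

In contextual pricing, a seller offers a sequence of $T$ products, each described by a feature vector $u_t\in\R^d$. She posts a price $p_t$ and learns only whether the buyer accepts it. A buyer of type $\theta$ values the product at $\langle\theta,u_t\rangle$. If all buyers share one type, every response cuts the set of plausible types by a halfspace, and convex geometry gives polynomial-time algorithms with regret logarithmic in $T$ \citep{cohen20,lobel18}.

Real markets contain several kinds of buyers. \citet{lykouris25} model this by drawing each buyer's type from an unknown distribution with $K_\star$ atoms, and they prove that regret $\widetilde O(K_\star\sqrt{dT})$ is attainable. The difficulty is that a response cannot be attributed to a type, so the plausible parameters no longer form a convex set. Their algorithm keeps a posterior over exponentially many populations, and their efficient algorithms need each buyer's type to be identified after the sale. The first open problem they pose is the following:
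\begin{center}
\emph{What regret can a polynomial-time seller achieve against a heterogeneous population?}
\end{center}

\subsection{Our Contribution}

For any fixed number of types $K_\star\ge6$, we show that the answer is $T^{2/3}$, up to factors $\poly(d)\,T^{o(1)}$, although the statistical rate is $\sqrt T$. Our upper bounds are unconditional. Our lower bounds assume the hardness of sparse learning parity with noise (sparse LPN, or noisy $k$-XOR).

\xhdr{A polynomial-time algorithm (Section~\ref{sec:alg}).}
We give one algorithm that runs in time $\poly(d,T)$, does not know $K_\star$, and has regret $(2K_\star)^{O(K_\star)}d^{2K_\star}T^{2/3}\log^5T$. The contexts may be chosen adaptively, and the types may be arbitrarily close or arbitrarily rare. The algorithm never estimates the types. We encode the population by a family of nonnegative polynomials whose zeros record both the valuations and their masses. We then choose exploratory prices in such a way that the directions they add to a design matrix are nearly orthogonal to the coefficients of these polynomials. After $\widetilde O(\poly(d)/\eps^2)$ such prices, the design matrix alone certifies an $\eps$-accurate forecast of the demand curve in all other rounds.

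\xhdr{Improved regret without rare types (Section~\ref{sec:sqrt}).}
If every type has mass at least $w$, we obtain regret $\widetilde O(\poly(d)(\sqrt T+w^{-2}))$ in polynomial time. The statistically optimal dependence on $T$ is therefore efficiently attainable whenever $w\ge T^{-1/4}$.

\xhdr{Matching computational lower bounds (Section~\ref{sec:lb}).}
We construct a market with three common types and three types of mass about $\eps$, in which the rare types determine the best price. Responses to nearly optimal prices contain all the information the seller needs, but they are pseudorandom. Every other informative price costs constant regret and yields only $O(\eps^2)$ information. An efficient seller must therefore pay about $\min\{\eps^{-2},\eps T\}$, which matches both upper bounds. We also show that the power of $d$ in the regret must grow with $K_\star$.

\subsection{Related Work}

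\xhdr{(I) Dynamic pricing.}
Without contexts, the optimal regret is of order $T^{2/3}$ for arbitrary valuations \citep{kleinberg03} and $\sqrt{K_\star T}$ for finitely many \citep{cesabianchi19,bacchiocchi25}, up to logarithms. The exponent $2/3$ also appears for a single linear type with unknown additive noise \citep{xu26}. In those problems it is a statistical limit, whereas here it is a computational one. We know of no earlier polynomial-time algorithm with regret $\poly(d)\,T^{1-\Omega(1)}$ in the model of \citet{lykouris25}, and of no earlier hardness result for it.

\xhdr{(II) Mixtures and forecasting.}
Algorithms for mixtures of linear regressions usually assume Gaussian covariates and real-valued responses (e.g., \citealp{dk20}). We have neither, and we combine ideas from several other areas. Removing latent labels by multiplying linear forms is the idea of generalized PCA \citep{vidal05}. Issuing forecasts that no test can profitably bet against is defensive forecasting, or forecast hedging \citep{vovk05,foster21}. Such forecasts can be computed by a no-regret inner loop \citep{zhang25}, and ours resembles the density updates of \citet{leme22}. Exploring only when a design matrix signals uncertainty comes from KWIK learning and selective sampling \citep{li08,cesabianchi09}. Our contribution is a family of tests that remain informative under one-bit feedback at every scale, together with an analysis that exploits this.

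\xhdr{(III) Hardness of learning.}
\citet{daniely21} use local pseudorandom generators to rule out efficient learning of intersections of $\omega(1)$ halfspaces, and we use their encoding of index tuples as feature vectors. \citet{dks23} prove statistical query bounds for mixtures of linear classifiers, with an exponent that grows with the number of components. We need hardness for a fixed number of halfspaces; see \citet{alman26} for the noiseless version of that problem. We obtain it for a noisy combination of three. The construction uses a theorem of \citet{minsky69}, together with a region of uninformative labels that masks the covariate distribution, in the spirit of lower bounds for Massart noise \citep{dk22}. \citet{golowich24} use noisy parities to make exploration hard in reinforcement learning.

\section{Setup and Preliminaries}\label{sec:prelims}

\xhdr{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$, and $\log$ has base two. Powers of two may have negative exponents. A dyadic interval of level $\ell$ has the form $[j2^{-\ell},(j+1)2^{-\ell})\subseteq[0,1]$, except that the last one at each level also contains $1$.

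\xhdr{Problem setup.}
We use the model of \citet{lykouris25}. Types lie in $\Theta\subseteq[0,1]^d$, contexts lie in a set $\mathcal U$ of unit vectors, and $\langle\theta,u\rangle\in[0,1]$ on $\Theta\times\mathcal U$. An unknown distribution $D_\star$ on $\Theta$ has $K_\star$ atoms, the lightest of mass $w_\star$. In round $t\in[T]$, an adversary who sees the past chooses $u_t$, and a type $\theta_t\sim D_\star$ is drawn independently. The seller sees $u_t$, posts $p_t\in[0,1]$, and observes only $y_t=\1\{\langle\theta_t,u_t\rangle\ge p_t\}$.

\xhdr{Benchmark.}
For a distribution $Q$ on $[0,1]$, let $\dem_Q(p)=\PP_{v\sim Q}[v\ge p]$, $\rev_Q(p)=p\,\dem_Q(p)$, and $\gap_Q(p)=\max_x\rev_Q(x)-\rev_Q(p)$. Let $Q_u$ be the law of $\langle\theta,u\rangle$ for $\theta\sim D_\star$. The regret of a policy is $\E\sum_t\gap_{Q_{u_t}}(p_t)$.

\xhdr{Computation.}
A policy is \emph{efficient} if it is a randomized algorithm whose running time is polynomial in $d$, $T$, and the bit length of the (rational) contexts.

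A $k$-XOR sample on $n$ variables consists of a uniformly random tuple $(i_1,\dots,i_k)$ of distinct indices in $[n]$ and a label in $\{\pm1\}$. In the \emph{null} case, labels are independent and uniform. In the \emph{planted} case with bias $\zeta$, a secret $z\in\{\pm1\}^n$ is drawn uniformly once, and each label is $z_{i_1}\cdots z_{i_k}$ times an independent sign of mean $\zeta$.

\begin{assumption}[Sparse LPN]\label{ass:lpn}
For every integer $s$ there are an integer $k\ge3$ and a rational $\zeta\in(0,1)$ such that no randomized polynomial-time algorithm distinguishes $n^s$ planted samples from $n^s$ null samples with advantage $1/2$ for all large $n$.
\end{assumption}

Assumptions of this kind go back to \citet{feige02} and \citet{alekhnovich03}; see \citet{bangachev24} for an overview. Known polynomial-time algorithms need about $n^{k/2}$ samples, and sum-of-squares lower bounds support this threshold \citep{kothari17}. We assume only that the required exponent is unbounded in $k$.

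\xhdr{A basic pricing fact.}
We call a distribution $\hQ$ on $[0,1]$ a \emph{forecast}. Let $\hat p$ maximize $\rev_{\hQ}$ over multiples of $1/T$, and put $\price(\hQ)=\max\{\hat p-1/T,0\}$.

\begin{lemma}\label{lem:coupling}
If $v\sim Q$ and $\hat v\sim\hQ$ can be coupled so that $|v-\hat v|\le1/T$ with probability at least $1-\xi$, then $\gap_Q(\price(\hQ))\le2\xi+3/T$.
\end{lemma}
\begin{proof}
If $0\le p'\le\max\{p-1/T,0\}$, the demand of either distribution at $p'$ is at least the demand of the other at $p$, minus $\xi$. Taking $p$ optimal for $Q$ and $p'$ on the grid gives $\rev_{\hQ}(\hat p)\ge\max\rev_Q-\xi-2/T$. Taking $p=\hat p$ gives $\rev_Q(\price(\hQ))\ge\rev_{\hQ}(\hat p)-\xi-1/T$.
\end{proof}

\section{Polynomial-Time Algorithm with Regret \texorpdfstring{$T^{2/3}$}{T to the 2/3}}\label{sec:alg}

\begin{theorem}\label{thm:main}
There is an efficient policy that, without knowledge of $K_\star$, has regret at most
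\[
(2K_\star)^{O(K_\star)}\,d^{2K_\star}\,T^{2/3}\log^5T .
\]
\end{theorem}

The policy is built on a subroutine, Certify-or-Probe (\CoP). Given a context, \CoP{} either returns a forecast or \emph{probes}, that is, posts an exploratory price. Section~\ref{ssec:tests} describes how forecasts are tested, and Section~\ref{ssec:cop} describes the subroutine. Omitted proofs are in Appendix~\ref{app:alg}.

By enlarging the horizon, assume that $T$ is a power of $8$. The inputs of \CoP{} are a number of types $K$ and a probe budget $N\le T$. Set
\[
q=(d+2)^{2K},\quad L=(3K)^{4K}\log T,\quad \Lambda=2^{K+10}K^2L^3q,\quad C_K=4\cdot9^K(K+1)^3 .
\]
Let $\kappa$ be the power of two with $\Lambda\le N\kappa^2<4\Lambda$. Let $\eps$ be the least power of two with
\begin{equation}\label{eq:eps}
\eps\ge64\,C_K\Lambda\sqrt{\log(T)/N},
\end{equation}
and put $\alpha=\eps/C_K$. We call $(K,N)$ \emph{admissible} if $\eps\le1/2$, and we run \CoP{} only in that case. Admissibility gives $T\ge(128C_K\Lambda)^2$, $\kappa\le1$ and $\eps\ge2/T$, which we use without further comment.

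For the analysis, suppose that $K\ge K_\star$. List the types as $\theta_1,\dots,\theta_K$ with positive masses $w_1,\dots,w_K$, splitting one type into copies if needed, and write $w(S)=\sum_{i\in S}w_i$. When the context $u$ is fixed, write $v_i=\langle\theta_i,u\rangle$ and $Q=Q_u$.

\subsection{Testing a Forecast}\label{ssec:tests}

Let $\cM$ be the set of multiples of $\eps$ in $[0,1]$. For $m\in\cM$, define
\[
R_m(u,x)=\sum_{S\subseteq[K]:\,w(S)\le m}\ \prod_{i\notin S}\bigl(x-\langle\theta_i,u\rangle\bigr)^2 .
\]
This polynomial is nonnegative, and it vanishes exactly when the types with valuation $x$ have total mass greater than $m$. In particular, $R_0(u,x)=\prod_i(x-v_i)^2$.

Define features $\varphi_m(u,x)=e_m\otimes(1,u,x)^{\otimes2K}\in\R^{\cM}\otimes\R^q$. Each summand of $R_m$ is the inner product of $(1,u,x)^{\otimes2K}$ with a tensor product of vectors $(0,-\theta_i,1)$ and $(1,0,0)$, which has norm at most $\sqrt q$. Since $|\cM|2^K\sqrt q\le T^2$, there is an unknown vector $W^\star$ with
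\[
\|W^\star\|\le1,\qquad\langle W^\star,\varphi_m(u,x)\rangle=T^{-2}R_m(u,x)\quad\text{for all }m,u,x .
\]

A \emph{test} is a step function $\Phi(v)=\Phi(0)+\sum_kg_k\1\{v\ge p_k\}$ with distinct breakpoints $p_k\in(0,1)$ and nonzero jumps $g_k$ in the feature space. The seller knows $\Phi$, but she does not know the scalar function $h_\Phi=\langle W^\star,\Phi\rangle$ or its total variation
\[
\var(\Phi)=\sum_k|\langle W^\star,g_k\rangle| .
\]
We attach an ordered list of tests to each context $u$ and forecast $\hQ$. Call a dyadic interval \emph{heavy} if its $\hQ$-mass is at least $\eps$. The forecast is \emph{spread} if some level $\ell\le L$ has more than $2K$ heavy intervals, and \emph{clustered} otherwise.

\xhdr{Spread forecasts.}
Take the first such level, and let $\lambda=2^{-\ell}$. Selecting every other heavy interval gives heavy intervals $J_0,\dots,J_K$ whose left endpoints $x_0,\dots,x_K$ are at least $2\lambda$ apart. Let $B_j=\prod_{i\ne j}|x_j-x_i|^{-1}$, and let $\underline v$ be the left endpoint of the dyadic interval of length $\lambda/T$ that contains $v$. The list consists of the single test
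\[
\Phi(v)=T^3\sum_{j=0}^KB_j^2\,\varphi_0(u,\underline v)\,\1\{v\in J_j\},
\]
which we say has \emph{index} $0$. The weights $B_j$ ensure that $K$ roots cannot make the contributions of all $K+1$ intervals small, however unevenly the intervals are placed.

\xhdr{Clustered forecasts.}
Define scales $\delta_j=T^{-(3K)^{4K-2j}}$ for $0\le j\le2K$, so that $\delta_0=2^{-L}$ and $\delta_{2K}=1/T$. There are at most $2K-1$ spacings between consecutive left endpoints of heavy level-$L$ intervals. Hence some range $(\delta_j,\delta_{j+1}]$ contains none of them. For the first such $j$, put
\[
\Delta=\delta_{j+1},\qquad\rho=\Delta^{3K},\qquad\delta=\rho^{3K}=\delta_j .
\]
Group consecutive heavy level-$L$ intervals whose spacing is at most $\delta$. The convex hulls $I_1,I_2,\dots$ of the groups are the \emph{clusters}. There are at most $2K$ of them, each has length at most $2K\delta$, and their left endpoints $x_1<x_2<\cdots$ are more than $\Delta$ apart.

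For each resolution $\gamma=1,\frac12,\dots,\eps$ in this order, and each cluster $I_a$, put $m=\gamma(\lfloor\hQ(I_a)/\gamma\rfloor-1)$. If $m\ge0$, append to the list the following test of index $m$:
\[
\Phi(v)=\delta^{-2}\varphi_m(u,x_a)\,\1\{v\in I_a\}.
\]
It checks that mass more than $m$ really lies near $x_a$. Let $S_a=\{i:|v_i-x_a|\le\rho\}$. These sets are disjoint because $2\rho<\Delta$.

\medskip
The key property of both kinds of test is that, unless $h_\Phi$ is negligible, it separates the forecast from the truth by a fixed fraction of its own size.

\begin{lemma}[Tests separate]\label{lem:edge}
Every test $\Phi$ of a forecast $\hQ$ satisfies $\var(\Phi)\le1/T$ or $\E_{\hQ}h_\Phi-\E_Qh_\Phi\ge\alpha\,\var(\Phi)$.
\end{lemma}

\begin{lemma}[Tests certify]\label{lem:certify}
(a) If every test of $\hQ$ has $\var\le2$, then $\hQ$ is clustered and
\begin{equation}\label{eq:accurate}
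\sum_a\min\{w(S_a),\hQ(I_a)\}\ge1-8KL\eps,\qquad\gap_Q(\price(\hQ))\le19KL\eps .
\end{equation}
(b) There is a set $\cM_\star\subseteq\cM$ of size at most $38\cdot2^KKL^2$, independent of $u$ and $\hQ$, that contains the index of every test whose predecessors in its list all have $\var\le2$.
\end{lemma}

Part (b) is the reason for moving from coarse to fine resolutions. It keeps the dimension that the algorithm actually uses from growing like $1/\eps$.

\subsection{The Certify-or-Probe Subroutine}\label{ssec:cop}

\CoP{} (Algorithm~\ref{alg:cop}) stores a matrix $A$ and a vector $b$. For a test with jumps $g_k$, let $a_k$ be the power of two with $\|g_k\|_{A^{-1}}\le a_k<2\|g_k\|_{A^{-1}}$, and put $\wid(\Phi)=\sum_ka_k$. The width is computable, and Cauchy--Schwarz gives
\begin{equation}\label{eq:width}
\var(\Phi)\le\|W^\star\|_A\,\wid(\Phi).
\end{equation}
The subroutine searches for a forecast whose tests all have width at most $1$. If it finds none, it compares a simulated buyer with the real one at a breakpoint of a wide test.

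\begin{algorithm}[ht]
\caption{\CoP$(K,N)$: Certify-or-Probe}\label{alg:cop}
\textbf{State} (kept between calls): $A=I$ and $b=0$ initially\;
\textbf{Input}: context $u$\;
\lIf{$N$ probes have been made}{\Return the uniform forecast}
let $\omega_1\equiv1$ on $[0,1]$ and $n_0=8LT^4$\;
\For{$i=1,\dots,n_0$}{
  let $\hQ_i$ have density proportional to $\omega_i$\;
  \lIf{every test of $\hQ_i$ has width at most $1$}{\Return $\hQ_i$}
  let $\Phi_i$ be the first test of $\hQ_i$ with width greater than $1$\;
  let $f_i=\langle A^{-1}b,\Phi_i\rangle/\wid(\Phi_i)$ and $\omega_{i+1}=\omega_i\cdot\bigl(1-f_i/(2T^3)\bigr)$\;
}
draw $i\in[n_0]$ uniformly, then a jump $k$ of $\Phi_i$ with probability $a_k/\wid(\Phi_i)$\;
\textbf{probe}: post $p_k$, observe $y$, and draw $\hat y\sim\mathrm{Ber}(\dem_{\hQ_i}(p_k))$\;
with $\phi=\kappa g_k/a_k$ and $r=\hat y-y$, update $A\gets A+\phi\phi^\top$ and $b\gets b+r\phi$\;
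\end{algorithm}

The loop is deterministic. Thus the state and the context determine whether a call probes. In the next lemma, expectations are conditional on the history and context at a call that probes.

\begin{lemma}[One probe]\label{lem:probe}
Each call runs in polynomial time. Each probe satisfies $\kappa/2<\|\phi\|_{A^{-1}}\le\kappa$ and, with $A,b$ taken before the update,
\[
\E\bigl[r\langle A^{-1}b,\phi\rangle\bigr]\le\frac1T,\qquad
\E\bigl[r\langle W^\star,\phi\rangle-\alpha|\langle W^\star,\phi\rangle|\bigr]\ge-\frac2T .
\]
\end{lemma}

The first inequality makes $b$ grow no faster than a random walk. The second says that $b$ drifts toward $W^\star$ whenever the vectors $\phi$ have a component along $W^\star$. Both can hold only if those components are small. As a result, $A$ grows while $\|W^\star\|_A$ stays bounded, and \eqref{eq:width} remains a useful certificate.

\begin{lemma}[Guarantee for \CoP]\label{lem:cop}
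Let $(K,N)$ be admissible with $K\ge K_\star$, and call \CoP{} on any adaptively chosen set of rounds. With probability at least $1-3/T$, it makes fewer than $N$ probes, and every forecast it returns is clustered and satisfies \eqref{eq:accurate}.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N=T^{2/3}$ and keep one copy of \CoP{} for each $K$ with $(K,N)$ admissible. There are at most $\log T$ copies; if there are none, always post $0$. In each round, call the copies in order until one probes. If none does, each copy recommends $\price(\hQ)$ for its forecast, and Exp3 chooses among the recommendations, with revenue as the reward.

With $n$ arms and adaptively chosen rewards in $[0,1]$, the expected reward of Exp3 is within $O(\sqrt{nT\log n})$ of that of any fixed arm \citep{auer02}. Let $L$ and $\eps$ be the parameters for $K=K_\star$. If this value is admissible, Lemma~\ref{lem:cop} bounds the regret by
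\[
N\log T+O(\sqrt T\log T)+19K_\star L\eps T+3 .
\]
Otherwise $\eps\ge1$, and this bound holds trivially. Now substitute $\eps<128C_{K_\star}\Lambda\sqrt{\log T}\,T^{-1/3}$.
\end{proof}

\section{Improved Regret without Rare Types}\label{sec:sqrt}

When no type is rare, a coarse accuracy $\eps$ already locates every valuation to within the tiny radius $\rho$. It then remains to compare at most $2K$ candidate prices. Polynomial interpolation expresses the demand at each candidate as a linear function of the moments of $D_\star$, up to error $1/T$, so the remaining problem is a linear bandit. The interpolation coefficients are very large, but linear bandit regret depends only logarithmically on the feature norms. Appendix~\ref{app:sqrt} proves the following.

\begin{theorem}\label{thm:sqrt}
Given $K\ge K_\star$ and $0<w\le w_\star$, an efficient policy achieves regret at most
\[
(2K)^{O(K)}\bigl(d^{2K}\sqrt T+d^{4K}w^{-2}\bigr)\log^9T .
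\]
\end{theorem}

\section{Computational Lower Bounds}\label{sec:lb}

\begin{theorem}\label{thm:lb}
Under Assumption~\ref{ass:lpn}, for all $C,c>0$ and rational $\beta\in(0,1/3]$, no efficient policy has regret $O(d^CT^{2\beta-c})$ on all instances with $K_\star\le6$ and $w_\star\ge T^{-\beta}$. This holds even for i.i.d.\ contexts and known type masses. In particular, no efficient policy has regret $\poly(d)\,T^{2/3-c}$ for six types.
\end{theorem}

The hard instances use the following contexts. For a constant perfect square $M$, split the first $d=M\lfloor(n-1)/M\rfloor$ indices of $[n]$ into $M$ equal blocks. A \emph{block context} is $u=M^{-1/2}\sum_{l=1}^Me_{i_l}$, with $i_l$ in block $l$. For a secret $z$, its \emph{hidden string} is $z(u)=(z_{i_1},\dots,z_{i_M})$. Take $\Theta=[0,M^{-1/2}]^d$. If $\lambda_0\in[\frac14,\frac34]$ and $|\lambda_l|\le\frac1{4M}$ for $l\in[M]$, then the type with coordinates $\sqrt M(\lambda_0/M+\lambda_lz_i)$, for $i$ in block $l$, lies in $\Theta$ and has valuation
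\begin{equation}\label{eq:affine}
\langle\theta,u\rangle=\lambda_0+\sum_{l=1}^M\lambda_l\,z(u)_l .
\end{equation}
The main step is to build a pseudorandom signal from only three halfspaces.

\begin{lemma}[Three halfspaces]\label{lem:plant}
Fix $k$ and $\zeta$. There are a perfect square $M$, rational constants $c_0,c_1>0$, affine functions $L_1,L_2,L_3$ on $\{\pm1\}^M$ with odd integer values, and a sampler with the following properties. Given a guess for $z_n$, the sampler uses $O(n)$ fresh $k$-XOR samples and polynomial time in expectation, and outputs a block context $u$ and a sign $\sigma$. Put
\[
G=2\cdot\1\{L_1>0\}+2\cdot\1\{L_2>0\}+3\cdot\1\{L_3>0\}-3 .
\]
(a) In the null case, $\sigma$ is uniform and independent of $u$.

\noindent(b) In the planted case with a correct guess, $\E[\sigma\mid u,z]=c_0G(z(u))$. Moreover, $\PP[G(z(u))=1\mid z]\ge c_1$ for all but an $o(1)$ fraction of secrets.
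\end{lemma}

An intersection of two majorities is uncorrelated with all low-degree polynomials under a suitable distribution of its inputs. That distribution could itself reveal the secret. We therefore impose it only on a rare region, selected by the third halfspace, and give the label mean zero everywhere else. The sampler accepts a context on the basis of XOR labels alone, so the distribution of contexts remains pseudorandom. Appendix~\ref{app:lb} proves the lemma and derives Theorem~\ref{thm:lb}.

\begin{corollary}\label{cor:exponent}
Fix $K\ge6$ and a rational $\beta>0$. Under Assumption~\ref{ass:lpn}, the infimum of the exponents $e$ for which some efficient policy has regret $\poly(d)\,T^e$ on all instances with $K_\star\le K$ and $w_\star\ge T^{-\beta}$ is
\[
\max\{1/2,\ \min\{2\beta,\,2/3\}\}.
\]
With no restriction on $w_\star$, it is $2/3$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:main}, \ref{thm:sqrt} and~\ref{thm:lb} with the $\Omega(\sqrt T)$ lower bound for two types of mass close to $1/2$ \citep[Appendix~B]{lykouris25}.
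\end{proof}

A simpler reduction shows that the power of $d$ in our upper bounds cannot be replaced by an absolute constant.

\begin{theorem}\label{thm:dim}
Under Assumption~\ref{ass:lpn}, for all $C,c>0$ there are constants $K$ and $w>0$ such that no efficient policy has regret $O(d^CT^{1-c})$ on all instances with $K_\star\le K$ and $w_\star\ge w$.
\end{theorem}

\begin{remark}[Subexponential time]
Both reductions have polynomial overhead and $d\le n$. If Assumption~\ref{ass:lpn} holds against time $2^{O(n^a)}$ for some $a>0$, then both theorems hold for policies running in time $2^{O(d^a)}\poly(T)$.
\end{remark}

\section{Discussion}

Under sparse LPN, a fixed number of buyer types is enough to separate the regret exponent of efficient sellers from the statistical one. The separation begins when some type has mass below $T^{-1/4}$, and it is largest at mass $T^{-1/3}$.

Three questions remain. First, for $2\le K_\star\le5$ we know only that the efficient exponent lies in $[1/2,2/3]$. Second, the power of $d$ must grow with $K_\star$, but we do not know whether it must grow linearly. Third, our tests use exact zeros of polynomials, so tolerating noise in the valuations would require different tests.

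\appendix

\section{Proofs for Section~\ref{sec:alg}}\label{app:alg}

Every test vanishes somewhere in $[0,1]$. Hence, for any vector $W$, the function $\langle W,\Phi\rangle$ is bounded in absolute value by its total variation. In particular, $0\le h_\Phi\le\var(\Phi)$. Every test is also constant on dyadic intervals of length $\eta=2^{-L}/T$.

\subsection{Tests Separate Forecast from Truth (Proof of Lemma~\ref{lem:edge})}

\xhdr{Spread forecasts.}
Let $P(x)=\prod_i(x-v_i)$, so that $h_\Phi(v)=TB_j^2P(\underline v)^2$ on $J_j$. Put $H=\max_jB_j\sup_{J_j}|P|$, and let $y_j$ minimize $|P|$ on the closure of $J_j$.

For $j\ne l$, the distance between points in the closures of $J_j$ and $J_l$ is at least $\frac12|x_j-x_l|\ge\lambda$ and at most $\frac32|x_j-x_l|$. If $y\in J_l$ and $j\ne l$, then $|y-y_l|\le\lambda\le|y-y_j|$. So for $y\in J_l$ and every $j$,
\[
\prod_{i\ne j}|y-y_i|\le\prod_{i\ne l}|y-y_i|\le\frac{(3/2)^K}{B_l},\qquad
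\prod_{i\ne j}|y_j-y_i|\ge\frac{2^{-K}}{B_j}.
\]
Lagrange interpolation at $y_0,\dots,y_K$ now gives $H\le3^K\sum_jB_j|P(y_j)|$. Since each $J_j$ is heavy, Cauchy--Schwarz yields
\begin{equation}\label{eq:forecastmean}
\E_{\hQ}h_\Phi\ge\eps T\sum_jB_j^2P(y_j)^2\ge\frac{\eps TH^2}{9^K(K+1)} .
\end{equation}
Markov's inequality for polynomials gives $\sup_{J_j}|P'|\le(2K^2/\lambda)\sup_{J_j}|P|$. If $v_i\in J_j$, then $P(v_i)=0$ implies $B_j|P(\underline{v_i})|\le2K^2H/T$. Thus $\E_Qh_\Phi\le4K^4H^2/T$. This is at most half the right side of \eqref{eq:forecastmean}, because $\eps T\ge1$ and $T\ge8K^49^K(K+1)$.

Finally, $P^2$ has at most $2K$ monotone pieces, and each $J_j$ has two endpoints. So $\var(\Phi)\le2(K+1)^2TH^2$. Together these bounds give $\E_{\hQ}h_\Phi-\E_Qh_\Phi\ge(\eps/C_K)\var(\Phi)$.

\xhdr{Clustered forecasts.}
Here $h_\Phi=h_0\1_{I_a}$ with $h_0=\delta^{-2}T^{-2}R_m(u,x_a)$. We have $\var(\Phi)\le2h_0$ and $m\le\hQ(I_a)-\eps$.

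If $Q(I_a)\le m$, then $\E_{\hQ}h_\Phi-\E_Qh_\Phi\ge\eps h_0\ge\alpha\,\var(\Phi)$.

If $Q(I_a)>m$, then every $S$ with $w(S)\le m$ omits a type whose valuation lies in $I_a$. All factors in $R_m$ are at most $1$, so $R_m(u,x_a)\le2^K(2K\delta)^2$. Hence $\var(\Phi)\le2^{K+3}K^2T^{-2}\le1/T$.\qed

\subsection{Small Variation Certifies a Forecast (Proof of Lemma~\ref{lem:certify})}

Suppose that $\hQ$ is spread. The leading coefficient of the monic polynomial $P$ is $\sum_jP(x_j)/\prod_{i\ne j}(x_j-x_i)$, so $B_j|P(x_j)|\ge1/(K+1)$ for some $j$. Its test therefore has $\var(\Phi)\ge T/(K+1)^2>2$.

Now suppose that $\hQ$ is clustered. A point outside the clusters lies in a non-heavy child of a heavy interval. There are at most $4K$ such children at each of $L$ levels, so
\begin{equation}\label{eq:clustermass}
\sum_a\hQ(I_a)\ge1-4KL\eps .
\end{equation}
Consider a test for cluster $a$ with index $m$ and $\var\le2$. Then $R_m(u,x_a)\le2T^2\delta^2=2T^2\rho^{6K}<\rho^{2K}$. If $w(S_a)\le m$, the summand $S=S_a$ alone would be at least $\rho^{2K}$. Hence $w(S_a)>m$. It follows that, if all tests of resolution $\gamma$ have $\var\le2$, then
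\begin{equation}\label{eq:lower}
w(S_a)>\hQ(I_a)-2\gamma\quad\text{for every }a .
\end{equation}
This includes clusters whose test was omitted, since for them the right side is negative.

For (a), combine \eqref{eq:clustermass} with \eqref{eq:lower} at $\gamma=\eps$ to get $\sum_a\min\{w(S_a),\hQ(I_a)\}\ge1-4KL\eps-4K\eps\ge1-8KL\eps$. Couple mass $\min\{w(S_a),\hQ(I_a)\}$ of the valuations in $S_a$ with the same forecast mass in $I_a$. Coupled points are within $\rho+2K\delta\le1/T$ of each other. Lemma~\ref{lem:coupling} bounds the gap by $16KL\eps+3/T\le19KL\eps$.

For (b), spread tests and tests of resolution $1$ have index $0$. Consider a test of resolution $\gamma/2$ for cluster $a$ whose predecessors have $\var\le2$. Then \eqref{eq:lower} holds at resolution $\gamma$. Using disjointness and \eqref{eq:clustermass},
\[
w(S_a)\le1-\sum_{a'\ne a}w(S_{a'})\le\hQ(I_a)+4KL\eps+4K\gamma .
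\]
So $|w(S_a)-\hQ(I_a)|\le8KL\gamma$. The index of the test is therefore a multiple of $\gamma/2$ within $9KL\gamma$ of one of the $2^K$ numbers $w(S)$. There are at most $2^K(36KL+1)$ such values for each of at most $L$ resolutions. Let $\cM_\star$ consist of those that lie in $\cM$, together with $0$.\qed

\subsection{Properties of One Probe (Proof of Lemma~\ref{lem:probe})}

The bounds on $\|\phi\|_{A^{-1}}$ follow from the choice of $a_k$. Given $i$ and $k$, the mean of $r$ is $\dem_{\hQ_i}(p_k)-\dem_Q(p_k)$. Summing over jumps shows that, for any vector $W$ fixed before the probe,
\begin{equation}\label{eq:unbiased}
\E[r\langle W,\phi\rangle\mid i]=\frac{\kappa}{\wid(\Phi_i)}\Bigl(\E_{\hQ_i}\langle W,\Phi_i\rangle-\E_Q\langle W,\Phi_i\rangle\Bigr).
\end{equation}
Similarly, $\E[|\langle W^\star,\phi\rangle|\mid i]=\kappa\,\var(\Phi_i)/\wid(\Phi_i)$. By Lemma~\ref{lem:edge}, the quantity $\E_{\hQ_i}h_{\Phi_i}-\E_Qh_{\Phi_i}-\alpha\var(\Phi_i)$ is always at least $-2/T$. Since $\kappa\le1<\wid(\Phi_i)$, this proves the second inequality of the lemma.

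\xhdr{The first inequality.}
Because $A$ only increases, $\|b\|_{A^{-1}}\le N\kappa\le T$. Thus $f_i$ has total variation at most $T$, and $|f_i|\le T$. Put $\xi=1/(2T^3)$. The weights $\omega_i$ are positive and constant on dyadic intervals of length $\eta$. Using $e^{-x-x^2}\le1-x\le e^{-x}$ for $|x|\le1/2$, we have for every $v$
\[
\eta\exp\Bigl(-\xi\sum_if_i(v)-n_0\xi^2T^2\Bigr)\le\int_0^1\omega_{n_0+1}\le\exp\Bigl(-\xi\sum_i\E_{\hQ_i}f_i\Bigr).
\]
Since $\ln(1/\eta)\le2L$, this gives
\[
\frac1{n_0}\sum_i\bigl(\E_{\hQ_i}f_i-f_i(v)\bigr)\le\frac{2L}{\xi n_0}+\xi T^2=\frac1T .
\]
Average over $v\sim Q$ and apply \eqref{eq:unbiased} with $W=A^{-1}b$.

\xhdr{Running time.}
This part does not require $K\ge K_\star$. By admissibility, $K$, $L$, $q$ and $|\cM|$ are at most $T$. Each test has $O(KT)$ jumps, so each $\omega_i$ has $\poly(T)$ pieces. A heavy interval has a heavy parent. The tests of a forecast can thus be found from the top down, with at most $4K$ mass evaluations per level.

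All numbers involved are rational and have polynomial bit length. Indeed, a test depends only on $u$ and on a choice of dyadic intervals, scale and index. Each probe at most doubles $A$, so $I\preceq A\preceq2^TI$, and the exponents of the $a_k$ are polynomially bounded. The entries of $A$ and $b$ are therefore sums of at most $T+1$ numbers of polynomial length, and each value of $\omega_i$ is a product of at most $n_0$ such numbers.\qed

\subsection{Guarantee for \CoP{} (Proof of Lemma~\ref{lem:cop})}

Index the probes by $s\in[N]$, setting $\phi_s=0$ and $r_s=0$ if fewer than $s$ occur. Let $A_s,b_s$ be the state after $s$ probes, and define
\[
X_s=\langle W^\star,\phi_s\rangle,\qquad Y_s=\|W^\star\|_{A_s}^2\le1+\sum_{s'\le s}X_{s'}^2,\qquad\Psi_s=\|b_s\|_{A_s^{-1}}^2 .
\]

\xhdr{The certificate stays valid.}
Put $\sigma=\kappa\sqrt{2N\ln T}\ge1$. Let $\tau$ be the first $s$ with $Y_s>4$ or $\Psi_s>16\sigma^2$, and let $\tau=N$ if there is none. For $s\le\tau$, Cauchy--Schwarz gives $|X_s|\le2\kappa$. Define
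\[
U_s=r_s\langle A_{s-1}^{-1}b_{s-1},\phi_s\rangle,\qquad V_s=r_sX_s-\alpha|X_s| .
\]
Then $|U_s|\le4\sigma\kappa$ and $|V_s|\le4\kappa$ for $s\le\tau$. Apply the Azuma--Hoeffding inequality to the stopped sums, with the conditional means from Lemma~\ref{lem:probe}. With probability at least $1-2/T$,
\[
\sum_{s\le\tau}U_s\le1+4\sigma^2,\qquad\sum_{s\le\tau}V_s\ge-2-4\sigma\ge-6\sigma .
\]
Assume this event. Since $A_s\succeq A_{s-1}$, we have $\Psi_s\le\Psi_{s-1}+2U_s+\kappa^2$. Hence $\Psi_\tau\le N\kappa^2+2+8\sigma^2\le11\sigma^2$. Also $Y_\tau\le4+4\kappa^2\le8$. Therefore
\[
\alpha\sum_{s\le\tau}|X_s|\le\langle W^\star,b_\tau\rangle+6\sigma\le\sqrt{Y_\tau\Psi_\tau}+6\sigma\le16\sigma .
\]
By the choice of $\kappa$ and \eqref{eq:eps}, $\kappa\sigma\le4\sqrt2\,\Lambda\sqrt{\ln(T)/N}\le\sqrt2\,\alpha/16$. Consequently,
\[
Y_\tau\le1+2\kappa\sum_{s\le\tau}|X_s|\le1+\frac{32\kappa\sigma}{\alpha}\le1+2\sqrt2<4 .
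\]
Neither stopping condition holds at $\tau$, so $\|W^\star\|_A\le2$ at all times. By \eqref{eq:width}, every test of width at most $1$ has $\var\le2$. Lemma~\ref{lem:certify}(a) then applies to every forecast returned from the loop.

\xhdr{The budget is not exhausted.}
On the same event, Lemma~\ref{lem:certify}(b) shows that every $\phi_s$ lies in $\R^{\cM_\star}\otimes\R^q$. So at most $38\cdot2^KKL^2q$ eigenvalues of $A_N$ differ from $1$.

We have $\|\varphi_m(u,x)\|\le3^K$, $B_j\le2^{KL}$ and $\delta\ge2^{-L}$. Hence every test satisfies $\sum_k\|g_k\|\le T^52^{2KL}$. Given the chosen test, the mean of $\|\phi_s\|$ is $\kappa\sum_k\|g_k\|/\wid(\Phi_i)$, which obeys the same bound. By Markov's inequality, $\sum_s\|\phi_s\|\le T^72^{2KL}$ with probability at least $1-1/T$. In that case every eigenvalue of $A_N$ is at most $1+T^{14}2^{4KL}\le2^{5KL}$, and
\[
\log\det A_N\le190\cdot2^KK^2L^3q<\Lambda/4 .
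\]
On the other hand, each probe multiplies the determinant by $1+\|\phi\|_{A^{-1}}^2\ge1+\kappa^2/4\ge2^{\kappa^2/4}$. Making $N$ probes would give $\log\det A_N\ge N\kappa^2/4\ge\Lambda/4$. So fewer than $N$ are made.\qed

\section{Proofs for Section~\ref{sec:sqrt}}\label{app:sqrt}

\subsection{Reduction to a Linear Bandit (Proof of Theorem~\ref{thm:sqrt})}

Let $N=\lceil(2^{10}KLC_K\Lambda/w)^2\log T\rceil$, which is at most $(2K)^{O(K)}d^{4K}w^{-2}\log^9T$. If $N>T$, the theorem is trivial. Otherwise $(K,N)$ is admissible and $8KL\eps<w$. Call \CoP$(K,N)$ in every round, and post $0$ if it returns a spread forecast. Probes and the failure event of Lemma~\ref{lem:cop} contribute at most $N+3$ to the regret. We now describe and analyze the other rounds.

\xhdr{Candidate prices.}
By \eqref{eq:accurate}, the types outside $\bigcup_aS_a$ have total mass less than $w$. Copies of a type share one valuation, so there are no such types. Hence the price $p_a=\max\{x_a-\rho,0\}$ is accepted by exactly the types in $\bigcup_{a'\ge a}S_{a'}$. Some valuation $v_i$ is an optimal price. If $i\in S_a$, then $v_i-2\rho\le p_a\le v_i$, so $\gap_Q(p_a)\le2\rho\le1/T$.

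\xhdr{Linear demands.}
Let $\pi_a(x)=\sum_{j<2K}\pi_{a,j}x^j$ be the Lagrange interpolant with $\pi_a(x_{a'})=\1\{a'\ge a\}$. It is a sum of at most $2K$ basis polynomials whose nodes are more than $\Delta$ apart. So $|\pi_a'|\le4K^2\Delta^{1-2K}$ on $[0,1]$, and $\sum_j|\pi_{a,j}|\le2K(2/\Delta)^{2K}\le2^{3KL}$. Define
\[
\mu^\star=\Bigl(\sum_iw_i\theta_i^{\otimes j}\Bigr)_{0\le j<2K},\qquad\psi_a=\bigl(\pi_{a,j}u^{\otimes j}\bigr)_{0\le j<2K}.
\]
These vectors have dimension at most $q$, with $\|\mu^\star\|^2\le q\le T$ and $\|\psi_a\|\le2^{3KL}$. Since $\langle\mu^\star,\psi_a\rangle=\sum_iw_i\pi_a(v_i)$ and $\rho=\Delta^{3K}$,
\begin{equation}\label{eq:linear}
|\langle\mu^\star,\psi_a\rangle-\dem_Q(p_a)|\le4K^2\Delta^{K+1}\le1/T .
\end{equation}

\xhdr{Optimism.}
Let $s$ range over earlier rounds of this kind, with chosen features $\psi_s$ and responses $y_s$. Put $\Sigma=I/T+\sum_s\psi_s\psi_s^\top$ and $\hat\mu=\Sigma^{-1}\sum_sy_s\psi_s$. Then $\ln\det(T\Sigma)\le q\ln(1+T^22^{6KL})\le\Gamma$, where $\Gamma=5KLq$. The policy posts a candidate that maximizes, to within $1/T$,
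\[
p_a\bigl(\langle\hat\mu,\psi_a\rangle+2\sqrt\Gamma\,\|\psi_a\|_{\Sigma^{-1}}\bigr).
\]
Let $\xi_s$ be $y_s$ minus its conditional mean. For conditionally $1$-sub-Gaussian noise, Theorem~1 of \citet{abbasi11} states that, with probability at least $1-1/T$,
\[
\Bigl\|\sum_s\xi_s\psi_s\Bigr\|_{\Sigma^{-1}}^2\le2\ln T+\ln\det(T\Sigma)
\]
at all times. The right side is at most $2\Gamma$. The errors $e_s$ in \eqref{eq:linear} satisfy $\|\sum_se_s\psi_s\|_{\Sigma^{-1}}^2\le\sum_se_s^2\le1$, and $\|\mu^\star/T\|_{\Sigma^{-1}}\le1$. Hence $\|\hat\mu-\mu^\star\|_\Sigma\le\sqrt{2\Gamma}+2\le2\sqrt\Gamma$.

The posted price therefore has gap at most $4\sqrt\Gamma\min\{1,\|\psi_a\|_{\Sigma^{-1}}\}+4/T$. Since $\min\{1,x\}\le2\ln(1+x)$, the squares of these minima sum to at most $2\ln\det(T\Sigma)\le2\Gamma$. By Cauchy--Schwarz, these rounds contribute regret $O(\Gamma\sqrt T)=O(KLq\sqrt T)$. Every step takes polynomial time because $q,L\le T$.\qed

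\section{Proofs for Section~\ref{sec:lb}}\label{app:lb}

The parameters of Section~\ref{sec:alg} play no role in this appendix.

\subsection{A Full-Support Witness for Two Majorities}

For odd $h$ and $x\in\{\pm1\}^{2h}$, let $X$ and $X'$ be the sums of the first and last $h$ coordinates. Put
\[
F(x)=2\cdot\1\{X>0\}+2\cdot\1\{X'>0\}-3 .
\]
Thus $F=1$ when both sums are positive, and $F<0$ otherwise. Write $\chi_E(x)=\prod_{l\in E}x_l$. The next lemma is a dual form of the theorem of \citet{minsky69}. We include a proof because we need strict positivity.

\begin{lemma}\label{lem:witness}
For every $t$ there are an odd $h$ and a strictly positive rational function $\nu$ on $\{\pm1\}^{2h}$ such that $\sum_x\nu(x)F(x)\chi_E(x)=0$ whenever $|E|<t$.
\end{lemma}
\begin{proof}
Stiemke's lemma says that a system $H\nu=0$ has a strictly positive solution unless some vector $H^\top c$ is nonnegative and nonzero. For rational $H$, the solution can be taken rational. So if the claim fails, then for every odd $h$ there is a polynomial $g$ of degree less than $t$ with $Fg\ge0$ and $\sum_xF(x)g(x)>0$.

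Averaging over permutations within each half preserves both properties. It turns $g$ into $g_h(X/h,X'/h)$ for a nonzero bivariate polynomial $g_h$ of degree less than $t$. Scale its coefficient vector to norm $1$ and pass to a convergent subsequence as $h\to\infty$. The limit $g_\infty$ is nonzero, nonnegative on $[0,1]^2$, and nonpositive on the other three quadrants of $[-1,1]^2$.

Let $c\,y_1^ay_2^b$ be the nonzero term of $g_\infty$ that minimizes $ta+b$. It is unique because $b<t$. For small $\delta>0$ and signs $s_1,s_2$, the value $g_\infty(s_1\delta^t,s_2\delta)$ is nonzero and has the sign of $c\,s_1^as_2^b$. These four signs have product $+1$. But exactly three of them must be negative, a contradiction.
\end{proof}

\subsection{The Sampler (Proof of Lemma~\ref{lem:plant})}

\xhdr{Constants.}
Apply Lemma~\ref{lem:witness} with $t=k^2$. Scale $\nu$ so that $\max\nu=1/2$, and let $\nu_0=\frac12\min\nu$. For odd $R$, let $\mathcal N_R$ be the noise operator on functions on $\{\pm1\}^{2h}$ that multiplies each coordinate by an independent majority of $R$ signs of mean $\zeta$. As $R\to\infty$, it converges to the identity. Since $\nu-\nu_0$ takes values in $(0,1)$, we may fix $R$ so that $g=\mathcal N_R^{-1}(\nu-\nu_0)$ takes values in $[0,1]$.

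The hidden string has $2h$ \emph{data} positions, whose bits we call $x$. Each data position has its own $R$ groups of $k-1$ \emph{mask} positions. Add ungrouped mask positions to make the total $M$ a perfect square. Let $B$ be the number of mask bits equal to $-1$, which is an affine function of the string. Define
\[
L_1=X-2hB,\qquad L_2=X'-2hB,\qquad L_3=2B-1 .
\]
These take odd integer values, and $G=\1\{B=0\}F(x)$.

Expand $\nu(x)G=\sum_{E\subseteq[M]}c_E\chi_E$, and put $Z=\sum_E|c_E|$. This function is the product of $\nu F$ and a function of the mask bits. By Lemma~\ref{lem:witness}, $c_E\ne0$ implies $|E|\ge k^2$. Every such $E$ can be partitioned into $\lceil|E|/k\rceil$ sets of size $k$ or $k-1$.

\xhdr{One trial.}
By discarding $O(n)$ samples in expectation, we can obtain an XOR sample whose indices are uniform in prescribed distinct blocks. At the same cost, one of its indices can instead be a prescribed index outside those blocks. A trial runs one of the following two branches, each with probability $1/2$.
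\begin{enumerate}
\item Draw the data indices uniformly. For each data index and each of its $R$ groups, obtain a sample consisting of that index and one index from each block of the group. These become the indices of the group. Let $\tilde x_j$ be the majority of the $R$ labels for data position $j$. Let $\sigma$ be a uniform sign, and accept with probability $g(\tilde x)$.
\item Draw $E$ with probability $|c_E|/Z$ and partition it as above. Obtain one sample for each part, which supplies the indices of that part. For a part of size $k-1$, require the last index of the sample to be $n$, and multiply its label by the guess for $z_n$. Let $\sigma$ be the product of these labels, the sign of $c_E$, and an independent sign of mean $\zeta^{M-\lceil|E|/k\rceil}$. Accept with probability $\nu_0$.
\end{enumerate}
In both branches, draw all remaining indices uniformly to complete $u$. The sampler repeats trials until one is accepted, and outputs its pair $(u,\sigma)$. Given $u$, a trial is accepted with probability at least $\nu_0/2$, so the expected number of trials is constant.

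\xhdr{Analysis.}
In the null case, $\sigma$ is uniform and independent of $u$ and of acceptance in both branches. This proves (a).

Now fix a secret $z$ and a correct guess. Before acceptance, $u$ is a uniform block context, independent of the branch and of $E$. In the second branch, $\E[\sigma\mid u,E]=\zeta^M\,\mathrm{sgn}(c_E)\chi_E(z(u))$. In the first branch, $\sigma$ is independent of everything else. Hence
\[
\E[\sigma\1\{\text{accept}\}\mid u]=\frac{\nu_0\zeta^M}{2Z}\,\nu(x)\,G(z(u)).
\]
If $B\ne0$, both this expression and $G$ vanish. If $B=0$, each label in the first branch is a data bit times independent noise. That branch then accepts with probability $(\mathcal N_Rg)(x)=\nu(x)-\nu_0$, and so $\PP[\text{accept}\mid u]=\nu(x)/2$. In either case,
\[
\E[\sigma\mid u,\text{accept}]=c_0G(z(u)),\qquad c_0=\nu_0\zeta^M/Z .
\]
For all but an $o(1)$ fraction of secrets, at least a third of the entries in every block equal $+1$. For these secrets, the output has the all-ones hidden string with probability at least $c_1=3^{-M}\nu_0/2$. On that string $G=1$.\qed

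\subsection{Hardness with Six Types (Proof of Theorem~\ref{thm:lb})}\label{app:six}

Suppose that such a policy exists. Choose an integer $s>C/c$ for which $\beta s$ is an integer. Set $T=n^s$ and $\eps=T^{-\beta}$. Take $k,\zeta$ from Assumption~\ref{ass:lpn} for $n^{s+2}$ samples, and apply Lemma~\ref{lem:plant}. All constants are now fixed, and $n\to\infty$. Since $d\le n$ and $\beta\le1/3$,
\begin{equation}\label{eq:small}
\text{regret}=o(\eps^{-2}),\qquad\eps^{-2}\le\eps T,\qquad\sqrt T=o(\eps T).
\end{equation}

\xhdr{The market.}
Fix a secret $z$ with $\PP[G(z(u))=1\mid z]\ge c_1$. Contexts are drawn independently from the planted sampler with the correct guess. The six types are as follows, with each $L_j$ evaluated at $z(u)$:
\[
\begin{array}{c|cccccc}
\text{valuation}&\frac14&\frac12&\frac34&\frac12+\gamma L_1&\frac12+\gamma L_2&\frac12+\gamma L_3\\[3pt]\hline
\text{mass}&\frac12-4\eps&\frac38-3\eps&\frac18&2\eps&2\eps&3\eps
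\end{array}
\]
The rational constant $\gamma>0$ is small enough that $\gamma|L_j|\le1/8$ everywhere and \eqref{eq:affine} applies. For large $n$, we have $w_\star\ge T^{-\beta}$. The next table gives the true demand, which uses $|L_j|\ge1$, and the sale probability that our simulation will use.
\[
\begin{array}{c|ccccc}
\text{price}&[0,\frac14]&(\frac14,\frac12-\gamma]&(\frac12-\gamma,\frac12]&(\frac12,\frac34]&(\frac34,1]\\[3pt]\hline
\text{true}&1&\text{within }4\eps\text{ of }\frac12&\frac12+\eps G(z(u))&\text{within }7\eps\text{ of }\frac18&0\\[3pt]
\text{simulated}&1&\frac12&\frac12+\eps\sigma/c_0&\frac18&0
\end{array}
\]
Call the prices in the second and fourth ranges \emph{costly}. For large $n$, they earn at most $\frac14-\frac\gamma4$, while the price $\frac14$ earns $\frac14$. By \eqref{eq:small}, the policy posts $o(\eps^{-2})$ costly prices in expectation in the true market.

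\xhdr{Revenue in the true market.}
The optimal expected revenue is at least $\frac14$ in every round, and at least $\frac14+\frac\eps2$ when $G=1$. With probability $1-o(1)$, at least $c_1T/2$ rounds have $G=1$. The sum of the gaps is nonnegative, so by Markov's inequality and \eqref{eq:small} it is $o(\eps T)$ in probability. By Azuma's inequality, realized revenue differs from the sum of its conditional means by $o(\eps T)$ in probability. Hence, with probability $1-o(1)$,
\begin{equation}\label{eq:accept}
\sum_tp_ty_t\ge\frac T4+\frac{c_1\eps T}8 .
\end{equation}

\xhdr{The distinguisher.}
For each of the two guesses for $z_n$, generate $T$ pairs $(u_t,\sigma_t)$. Run the policy on the contexts $u_t$, with sales drawn from the simulated row of the table. Answer ``planted'' if \eqref{eq:accept} holds in either run. This uses $O(nT)$ samples in expectation, so $n^{s+2}$ suffice with probability $1-o(1)$. If they run out, answer ``null''.

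In the null case, $\sigma_t$ is uniform and independent of the past, $u_t$ and $p_t$. Every price then has conditional expected revenue at most $\frac14$. By Azuma's inequality, \eqref{eq:accept} has probability $o(1)$ in each run.

In the planted case, consider the run with the correct guess. The policy does not see $\sigma_t$, and $\E[\sigma_t\mid u_t,z]=c_0G(z(u_t))$. So the true and simulated responses have the same conditional law at every price that is not costly. At a costly price, their KL divergence is at most $(7\eps)^2/(\frac18\cdot\frac78)=448\eps^2$. By the chain rule, the laws of the full transcripts $(u_t,p_t,y_t)_{t\le T}$ satisfy
\[
\mathrm{KL}(\text{true}\,\|\,\text{simulated})\le448\,\eps^2\,\E_{\text{true}}[\text{number of costly prices}]=o(1).
\]
By Pinsker's inequality, \eqref{eq:accept} also holds in the simulation with probability $1-o(1)$. These estimates are uniform over the secrets considered, which form a $1-o(1)$ fraction of all secrets. The distinguisher runs in polynomial time and has advantage $1-o(1)$, contradicting Assumption~\ref{ass:lpn}.\qed

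\subsection{Dependence on the Dimension (Proof of Theorem~\ref{thm:dim})}

We use the standard representation of a noisy parity as a mixture of $2^k$ components (cf.\ \citealp{chen19}). Choose an integer $s>C/c$, set $T=n^s$, and take $k,\zeta$ from Assumption~\ref{ass:lpn} for $n^{s+1}$ samples. A policy with the stated guarantee has regret $o(T)$.

Let $M=k^2$ and $\gamma=1/(8M)$, and use uniform block contexts. For each $\xi\in\{\pm1\}^k$, include a type with
\[
\text{mass }\ \gamma2^{-k}\Bigl(1+\zeta\prod_l\xi_l\Bigr),\qquad\text{valuation }\ \tfrac12-\gamma\,\#\{l\le k:\xi_lz(u)_l=-1\}.
\]
Add a type of valuation $\frac12$ and mass $\frac12-\gamma2^{-k}$, and a type of valuation $\frac14$ with the remaining mass. These $K=2^k+2$ types exist by \eqref{eq:affine}, and their masses are positive constants.

For a buyer from the first $2^k$ types, the vector $(\xi_lz(u)_l)_{l\le k}$ has the same law as a uniform sign vector whose product equals the planted label of $(i_1,\dots,i_k)$. So one planted sample with indices in the first $k$ blocks simulates one round exactly. Finding it takes $O(1)$ samples in expectation.

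Apply the same simulation to null samples, for which this vector is uniform. Prices in $(\frac12-\gamma,\frac12]$ sell with probability $\frac12$, prices in $(\frac14,\frac12-\gamma]$ sell with probability at most $\frac12+\gamma$, and prices above $\frac12$ never sell. So no price earns more than $\frac14$.

In the planted case, the price $\frac14$ always earns $\frac14$. The price $\frac12$ earns $\frac14+\gamma\zeta2^{-k-1}$ whenever $\prod_{l\le k}z(u)_l=1$, which has probability at least $3^{-k}$ for all but an $o(1)$ fraction of secrets. A policy with regret $o(T)$ therefore earns $T/4+\Omega(T)$ with probability $1-o(1)$. As in Appendix~\ref{app:six}, its revenue distinguishes the two cases, contradicting Assumption~\ref{ass:lpn}.\qed

\end{document}
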